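# Optimal Constants in Entropic $e$-separation Constraints Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed acyclic graph (DAG) with hidden variables, the entropy of a bottleneck limits the dependence across it. A theorem of Finkelstein, Zjawin, Wolfe, Shpitser and Spekkens gives $I(A:B)\le 2H(\mathbf D)$ whenever $A$ and $B$ are $e$-separated upon deletion of $\mathbf D$. We ask how far the constant 2 can be lowered for a given graph. We give a complete polynomial-time criterion for when it can be lowered to 1. We then show that the optimal constant can encode any linear information inequality with integer coefficients. Consequently, no algorithm decides whether a DAG implies $I(A:B)\le 1.05\,H(\mathbf D)$, and none decides whether a valid constant can be improved. There is also a DAG on which this constraint holds but has no Shannon-type proof, and one on which it fails although every linear model satisfies it.

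## 1 Introduction

A causal hypothesis can be tested through the constraints it places on observed data. The most convenient constraints are those that can be read off the graph. Finkelstein et al. [1] obtained a family of these from $e$-separation: if deleting a set $\mathbf D$ separates $\mathbf A$ from $\mathbf B$, then the entropy of $\mathbf D$ bounds their dependence.

The simplest constraint of this kind is

$$I(\mathbf A:\mathbf B)\le c\,H(\mathbf D).\tag{1}$$

Under $e$-separation, the results of [1] give $c=2$. They give $c=1$ under further hypotheses, and Remark 9 of [1] shows that $c=1$ can fail. The failure occurs because a bottleneck can act as a ciphertext. If each side holds a private bit and $\mathbf D$ announces their parity, then one announced bit leaves the two sides sharing two.

One might hope that a finer separation criterion would give the best constant for every graph. We show that none can. The conditions under which (1) holds throughout the model are as follows.

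| Constant | Condition for (1) |
|---|---|
| $0\le c<1$ | $\mathbf A$ and $\mathbf B$ are marginally $d$-separated |
| $c=1$ | the graph has no *bridge* (Theorem 3) |
| $c=1+1/N$, for any fixed integer $N\ge13$ | undecidable (Theorem 4, Corollary 4.1) |
| $c\ge2$ | $\mathbf A$ and $\mathbf B$ are $e$-separated upon deletion of $\mathbf D$ |

The middle two rows are the contributions of this work.

Section 2 collects background, and Section 3 states the two theorems. Section 4 draws consequences for methods of deriving constraints. Sections 5 and 6 cover earlier work and open questions. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Causal Inference Background

A *model* for a DAG $\mathcal G$ with vertex set $\mathbf V$ makes each vertex $V$ a function of its parents and a noise variable $\epsilon_V$. The noise variables are independent. All variables take finitely many values, with no bound on their cardinalities. For finite observed variables, continuous latent variables would give no further distributions [2].

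We write $(\mathbf A\perp_e\mathbf B\mid\mathbf C\text{ upon }\neg\mathbf D)$ when $\mathbf C$ $d$-separates $\mathbf A$ from $\mathbf B$ in the graph with $\mathbf D$ removed [3]. The four sets are always disjoint. Every vertex counts as its own ancestor.

**Theorem 1** ([1, Theorem 5 and Proposition 8]). *If $(\mathbf A\perp_e\mathbf B\mid\mathbf C\text{ upon }\neg\mathbf D)$, then $I(\mathbf A:\mathbf B\mid\mathbf C,\mathbf D)\le H(\mathbf D)$. If moreover $\mathbf A\cup\mathbf C$ contains no descendant of $\mathbf D$, or $(\mathbf A\perp_d\mathbf B\mid\mathbf C,\mathbf D)$, then for every $\mathbf c$*

$$I(\mathbf A:\mathbf B\mid\mathbf C=\mathbf c)\le H(\mathbf D\mid\mathbf C=\mathbf c).\tag{2}$$

Given an $e$-separation relation with $\mathbf C=\emptyset$, let $\kappa(\mathcal G)$ be the least $c\geq 0$ for which (1) holds in every model. Since $I(\mathbf A:\mathbf B)\le H(\mathbf D)+I(\mathbf A:\mathbf B\mid\mathbf D)$, Theorem 1 gives $\kappa(\mathcal G)\le2$.

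### 2.2 Entropies

The *entropy vector* of $X_1,\dots,X_n$ is $h(S)=H(X_S)$ for $S\subseteq[n]$. Limits of entropy vectors are called *almost entropic*. They form a closed convex cone $\overline{\Gamma}_n$ [4]. Each is a *polymatroid*: it is monotone, submodular and zero on $\emptyset$. We write $h(x\mid Y)=h(Y\cup\{x\})-h(Y)$ and use two known facts.

**Tightening** (Matúš and Csirmaz [5]). If $g$ is almost entropic on a ground set $E$, then so is its *tight part*
$$h(S)=g(S)-\sum_{x\in S}g(x\mid E\setminus\{x\}).$$

**Uniform fibres** (Chan and Yeung [6]). Every $h\in\overline\Gamma_n$ with $h([n])=1$ is a limit of vectors $g(S)=\log|X_S(\Omega)|/\log|\Omega|$. Here the $X_i$ are functions on a finite set $\Omega$, and for each $S$ the nonempty fibres of $X_S$ have equal size. In the group language of [6], $\Omega=G/\bigcap_iG_i$.

For a linear form $f(h)=\sum_{S\ne\emptyset}f_Sh(S)$ with integer coefficients, put

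$$M=\sum_S|f_S|,\qquad m(f)=\min\{f(h):h\in\overline\Gamma_n,\ h([n])\le1\}.$$

Then $-M\le m(f)\le0$. The information inequality $f\ge0$ is valid for all random variables exactly when $m(f)=0$.

## 3 Optimal $e$-separation Constraints

### 3.1 A Complete Criterion for the Constant One

Let $\mathbf K=\mathbf C\cup\mathbf D$. For a vertex $V$, let $\operatorname{src}(V)$ consist of $V$ and all vertices having a directed path to $V$ on which no vertex other than $V$ lies in $\mathbf K$. Thus $V$ is a function of $\epsilon_{\operatorname{src}(V)}$ and its strict ancestors in $\mathbf K$. Let $\operatorname{src}(\mathbf A)=\bigcup_{V\in\mathbf A}\operatorname{src}(V)$.

The *$\mathbf A$-blocks* are $\operatorname{src}(\mathbf A)$ and the sets $\operatorname{src}(V)$ for those $V\in\mathbf K$ that are ancestors of $\mathbf A\cup\mathbf C$. The $\mathbf B$-blocks are defined symmetrically. A family of blocks *connects* a set if, however the set is split into two nonempty parts, some block meets both.

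**Definition 2** (Bridge). A *bridge* is a set of vertices that meets $\operatorname{src}(\mathbf A)$ and $\operatorname{src}(\mathbf B)$, is connected by the $\mathbf A$-blocks, and is connected by the $\mathbf B$-blocks.

**Theorem 3.** (Proof in Appendix A.) *Inequality (2) holds in every model if and only if there is no bridge. This can be decided in polynomial time. If $\mathbf S$ is a bridge, some model has*
$$I(\mathbf A:\mathbf B\mid\mathbf C)\ge H(\mathbf D\mid\mathbf C)+1,\qquad H(\mathbf D\mid\mathbf C)\le|\mathbf S|-1.$$

In the Unrelated Confounders graph, $U_1\to\{A,D\}$, $U_2\to\{B,D\}$, $D\to\{A,B\}$, the set $\{U_1,U_2\}$ is a bridge. Hence $\kappa=2$.

Now take $U_1\to\{A,D_2\}$, $U_2\to\{D_1,D_2\}$, $U_3\to\{B,D_1\}$, $D_1\to A$ and $D_2\to B$. Neither sufficient condition for (2) in Theorem 1 holds. However, the two $A$-blocks $\{A,U_1\}$ and $\{D_1,U_2,U_3\}$ are disjoint, and the first misses $\operatorname{src}(B)$. There is no bridge, so $I(A:B)\le H(D_1,D_2)$.

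The outer rows of the table in Section 1 are now immediate. With $\mathbf C=\emptyset$, failure of $e$-separation gives a one-vertex bridge, so no finite $c$ works. If $\mathbf A$ and $\mathbf B$ are marginally $d$-connected, copying one bit along an open path rules out $c<1$.

### 3.2 Constants Between One and Two

**Theorem 4.** (Proof in Appendix A.) *Given an integer $N\ge13$ and an integer linear form $f$, one can construct an integer $Q>M$ and a DAG $\mathcal G_f$ with observed vertices $\{A,B\}\cup\mathbf D$ such that $(A\perp_eB\text{ upon }\neg\mathbf D)$ and*

$$\kappa(\mathcal G_f)=1+\frac1\theta,\qquad\theta=N+\frac1Q-\frac1{Q+m(f)}.\tag{3}$$

*In particular, $\mathcal G_f$ implies $I(A:B)\le(1+1/N)H(\mathbf D)$ if and only if $f\ge0$ is a valid information inequality. The construction takes time polynomial in $n+M+N$.*

The construction has three steps.

**Registers and rules.** Let $S_1,\dots,S_\ell$ list each $S$ with $f_S>0$ exactly $f_S$ times, and put $d_i=1+\#\{j:i\in S_j\}$. Let $T_1,\dots,T_q$ consist of $-f_S$ copies of each $S$ with $f_S<0$, a further $d_i+1$ copies of each $\{i\}$, and some copies of $\emptyset$. Then

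$$f(h)=\sum_jh(S_j)+\sum_i(d_i+1)h(\{i\})-\sum_th(T_t).\tag{4}$$

The set $\mathcal X$ of *registers* consists of the symbols $p$, $x_1,\dots,x_n$, $y_1,\dots,y_\ell$ and $z_1,\dots,z_q$. The *rules*, written as head $\Leftarrow$ body, are

$$x_i\Leftarrow\{p\},\qquad x_i\Leftarrow\{y_j\}\ \ (i\in S_j),\qquad p\Leftarrow\{z_t\}\cup\{x_i:i\in T_t\}.$$

The *chain* of a register lists the rules having it as head, in a fixed order, followed by the register itself. Let $\mathcal M$ be the set of all registers and rules, and let $Q=2q+1$. Use enough copies of $\emptyset$ that

$$2|\mathcal M|+q+2nM\le3(Q-M).\tag{5}$$

This is possible because each copy adds 5 to the left side and 6 to the right.

**Sources.** Put $L=N-5$. The *sources* are a root $o$ and the symbols in the table below. Each non-root source $v$ has two sets of predecessors, $\pi_A(v)$ and $\pi_B(v)$. Both predecessor relations are acyclic.

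| Source $v$ | $\pi_A(v)$ | $\pi_B(v)$ |
|---|---|---|
| $r$, $s$ | $o$ | $o$ |
| a register | $o$ if first in its chain; otherwise $r$ and the previous element | $o$ |
| a rule | as for registers | $r$ and its body |
| $\hat v$, for $v\in\mathcal M$ | $v$ | $o$ |
| $w'_j$, $1\le j\le Q$ | $o$ | $s$ and all $w_i$ with $i\ne j$ |
| $w_j$, $1\le j\le Q$ | $w'_j$ | $o$ |
| $b_1$ | $o$ | all $w_j$ |
| $b_2$ | $b_1$ | all $\hat v$ |
| $b_3$ | $b_2$ | $p$, $r$ |
| $b_j$, $4\le j\le L$ | $b_{j-1}$ | $b_{j-1}$ |

**The graph.** Each source $v$ gives a parentless latent vertex $U_v$. For $v\neq o$ and $\sigma\in\{A,B\}$ there is an observed vertex $D^\sigma_v$, with parents
$$U_v,\qquad U_u\ \ (u\in\pi_\sigma(v)),\qquad D^\sigma_u\ \ (u\in\pi_\sigma(v)\setminus\{o\}).$$
Write $\mathbf D^\sigma=\{D^\sigma_v\}_v$ and $\mathbf D=\mathbf D^A\cup\mathbf D^B$. The parents of $A$ are $U_o$ and $\mathbf D^A$. The parents of $B$ are $U_{b_L}$ and $\mathbf D^B$. Deleting $\mathbf D$ leaves only the edges $U_o\to A$ and $U_{b_L}\to B$, so the $e$-separation relation holds.

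The intuition is as follows. For $I(A:B)$ to exceed $H(\mathbf D)$ efficiently, each side must be able to reconstruct almost all of $\mathbf D$ from its own half. Given $\mathbf D$, the sources then nearly obey two Markov structures at once. Together these force the body of each rule to determine its head.

By (4), each bit held in $p$ then requires at least $Q+m(f)$ bits in $\mathcal M$. The sources in $\mathcal M$ must carry a full copy of the shared secret in any case, so a fraction $1/(Q+m(f))$ of that secret can be moved from $r$ to $p$ at no charge. This is the negative term in $\theta$. The source $s$ stores the parity of $Q$ pieces of the secret, which contributes $1/Q$.

## 4 Applications

### 4.1 Limits of Graphical Criteria

Two recent preprints [7, 8] prove that no algorithm decides, given $n$ and $f$, whether $f\ge0$ is a valid information inequality. Theorem 4 transfers this to a single fixed causal constraint. No other result below depends on these preprints.

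**Corollary 4.1.** *Fix an integer $N\ge13$. No algorithm decides whether a DAG with $(A\perp_eB\text{ upon }\neg\mathbf D)$ implies $I(A:B)\le(1+1/N)H(\mathbf D)$.*

Taking $N=20$ gives the constant $1.05$. A separate question is whether a constraint already known to hold is optimal. Here we use Yashfe's theorem [9, Theorem 1] that no algorithm decides, given $n$ and an integer vector, whether that vector lies in $\overline\Gamma_n$.

**Corollary 4.2.** (Proof in Appendix A.) *No algorithm, given a DAG with $(A\perp_eB\text{ upon }\neg\mathbf D)$ and a rational $c$ for which (1) is promised to hold, decides whether (1) holds with a smaller constant.*

### 4.2 Limits of Quantifier Elimination and of Linear Models

Entropic quantifier elimination [10] finds the inequalities that hold for every polymatroid on $\mathbf V$ satisfying the local Markov conditions. It serves in [1] as the stronger but slower alternative to $e$-separation. It too can miss the optimal constant.

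**Corollary 4.3.** (Proof in Appendix A.) *Some DAG implies $I(A:B)\le1.05\,H(\mathbf D)$, although this does not follow from the Shannon inequalities and its conditional independences.*

Call a model *linear* if all its variables are linear functions of a uniform vector over a finite field. Linear models supply every counterexample needed in Theorem 3. They do not suffice for larger constants.

**Corollary 4.4.** (Proof in Appendix A.) *On some DAG, $I(A:B)\le1.05\,H(\mathbf D)$ holds in every linear model over every finite field, but fails in another model.*

## 5 Related Work

The closest work is Ref. [1], which builds on Evans's $e$-separation [3]. Theorem 3 replaces its two sufficient conditions for (2) with one that is necessary and sufficient. For the Unrelated Confounders graph, viewed as a coordination problem, the factor 2 and the parity construction attaining it appear in Kurri, Prabhakaran and Sarwate [11]. The pruning procedure in our proof is the standard one for common connected components of two graphs [12].

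The idea of using two Markov structures to enforce functional dependences is due to Li [13], who showed that the conditional independences implied by a *pair* of Bayesian networks are undecidable. Here both structures arise inside one DAG, and only approximately. Obtaining a fixed constant requires the approximation errors to be bounded independently of $f$.

Chan and Grant [14] encoded entropy vectors in network coding problems with many rates and link capacities. Theorem 4 uses one mutual information and one entropy. Weilenmann and Colbeck [15] showed that non-Shannon inequalities yield new causal constraints, and Corollary 4.3 shows that they are needed even for (1). The undecidability results for entropy vectors that we reduce from belong to Refs. [7–9].

## 6 Conclusion

The bound $I(A:B)\le2H(\mathbf D)$ can be improved on many graphs, and those on which the constant drops to 1 are easy to recognize. In general, however, finding the best constant is at least as hard as deciding all linear information inequalities.

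Our hard graphs are large, and the constraints considered must hold for all cardinalities. The optimal constant may be tractable on restricted classes of graphs. We also leave open whether (1) is decidable for a fixed $c$ between $14/13$ and $2$, and whether $\kappa(\mathcal G)=2$ is decidable.

## Appendix A: Proofs

### Proof of Theorem 3

**Finding a bridge.** Start with $\mathbf S=\mathbf V$. An *$\mathbf A$-step* replaces $\mathbf S$ by its component, under the $\mathbf A$-blocks, that contains $\mathbf S\cap\operatorname{src}(\mathbf A)$. If that intersection is empty, the step returns $\emptyset$. Alternate $\mathbf A$-steps and $\mathbf B$-steps until neither changes $\mathbf S$.

Every bridge survives every step, and a nonempty final set is a bridge. At most $|\mathbf V|$ steps change $\mathbf S$, so this takes polynomial time.

**No bridge implies (2).** Let $\alpha=\epsilon_{\operatorname{src}(\mathbf A)}$, and let $\mathbf D_A$ be the set of ancestors of $\mathbf A\cup\mathbf C$ in $\mathbf D$. Define $\beta$ and $\mathbf D_B$ symmetrically, and put $\mathbf D'=\mathbf D_A\cup\mathbf D_B$. Set

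$$\Phi(\mathbf S)=H(\alpha,\mathbf D_A)+H(\beta,\mathbf D_B)-H(\alpha,\beta,\mathbf D')-H(\mathbf D'),$$

where every term is conditioned on $\epsilon_{\mathbf V\setminus\mathbf S}$ and on $\mathbf C=\mathbf c$. Given $\mathbf c$, the pair $(\alpha,\mathbf D_A)$ determines $\mathbf A$, and $(\beta,\mathbf D_B)$ determines $\mathbf B$. Hence
$$I(\mathbf A:\mathbf B\mid\mathbf c)-H(\mathbf D\mid\mathbf c)\le\Phi(\mathbf V).$$
The procedure ends at $\emptyset$, and $\Phi(\emptyset)=0$. It therefore suffices to show that no step decreases $\Phi$.

Consider an $\mathbf A$-step from $\mathbf S$ to $\mathbf S'$, and put $\eta=\epsilon_{\mathbf S\setminus\mathbf S'}$. With the conditioning used in $\Phi(\mathbf S)$,

$$\begin{aligned}\Phi(\mathbf S')-\Phi(\mathbf S)={}&[I(\eta:\alpha,\beta,\mathbf D')-I(\eta:\beta,\mathbf D_B)]\\&+[I(\eta:\mathbf D')-I(\eta:\mathbf D_A)]-I(\eta:\alpha\mid\mathbf D_A).\end{aligned}$$

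Both brackets are nonnegative. The set $\mathbf C\cup\mathbf D_A$ contains all its ancestors in $\mathbf K$. Fixing its value therefore amounts to imposing one condition on $\epsilon_{\operatorname{src}(V)}$ for each of its vertices $V$. None of these blocks meets both $\mathbf S'$ and $\mathbf S\setminus\mathbf S'$. So $\eta$ remains independent of $\epsilon_{\mathbf S'}$, and hence of $\alpha$, and the last term vanishes. The argument for $\mathbf B$-steps is symmetric.

**A bridge gives a violation.** Let $\epsilon_W$ be a uniform bit for $W\in\mathbf S$ and constant otherwise. Each $V\notin\mathbf K$ reports the bits indexed by $\mathbf S\cap\operatorname{src}(V)$. Each $V\in\mathbf K$ reports only the pairwise parities of the bits indexed by $\mathbf S\cap\operatorname{src}(V)$. Every vertex also repeats the reports of its strict ancestors in $\mathbf K$. All of this can be computed from the vertex's parents and its own noise.

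The pair $(\mathbf A,\mathbf C)$ reveals the bits in $\mathbf S\cap\operatorname{src}(\mathbf A)$ and all parities within $\mathbf A$-blocks. By connectivity it determines $\epsilon_{\mathbf S}$. So does $(\mathbf B,\mathbf C)$, and thus $I(\mathbf A:\mathbf B\mid\mathbf C)=|\mathbf S|-H(\mathbf C)$.

Flipping every bit leaves $\mathbf K$ unchanged, so $H(\mathbf D\mid\mathbf C)\le|\mathbf S|-1-H(\mathbf C)$. ∎

### Proof of Theorem 4

Write $m=m(f)$. By (5), $Q+m\ge Q-M\ge1$, so $\theta>0$.

#### Lower bound on $\kappa$

Choose $\Omega$ and $X_1,\dots,X_n$ with uniform fibres whose vector $g$ has $f(g)$ arbitrarily close to $m$. If $m<0$, this is possible because a minimizer has $h([n])=1$. If $m=0$, take constant functions on a two-point set. Cartesian powers preserve $g$, so $\lambda=\lceil\log|\Omega|\rceil$ can be made arbitrarily large. Terms written $O(1)$ stay bounded as $\lambda$ grows.

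Let $P$ be uniform on $\Omega$. Give the elements of $\mathcal M$ the following *values*, each encoded as a bit string of the least possible fixed length:

- $p$ has value $P$, $x_i$ has value $X_i(P)$, and $y_j$ has value $X_{S_j}(P)$.
- $z_t$ has as its value the position of $P$ within its fibre of $X_{T_t}$.
- A rule has the value of its head.

The values in the body of each rule determine the value of its head. By (4), the values have total length
$$\Lambda=(Q+f(g))\lambda+O(1).$$

Let $R$ be an independent uniform string of length $\Lambda-\lambda$. Cut it into masks, one of matching length for each element of $\mathcal M\setminus\{p\}$, and give $p$ the zero mask. The string $Z=(P,R)$ has length $\Lambda$ and entropy $\Lambda-O(1)$. Each source $v$ receives a *payload* $\phi_v$, which is a function of $Z$:

- $\phi_o=\phi_{b_j}=Z$ and $\phi_r=R$.
- For $v\in\mathcal M$, $\phi_v=\phi_{\hat v}$ is the value of $v$ XORed with its mask.
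- $\phi_{w_j}=\phi_{w'_j}$ is the $j$th of $Q$ equal pieces of $Z$, after padding $Z$ with zeros.
- $\phi_s$ is the XOR of these pieces.

Each $\phi_v$ is a function of the payloads of $\pi_A(v)$, and also of those of $\pi_B(v)$. For chains and rules, this is because $R$ supplies all the masks. For $b_2$, the payload of $\hat p$ gives $P$ and hence all values, after which the other payloads $\phi_{\hat v}$ give $R$. The remaining cases are immediate.

Let $U_o=Z$. For $v\ne o$, let the $U_v$ be independent uniform strings of the same lengths as the $\phi_v$, and set
$$D^A_v=D^B_v=U_v\oplus\phi_v.$$
This respects $\mathcal G_f$, because the parents of $D^\sigma_v$ reveal $\phi_u$ for every $u\in\pi_\sigma(v)$. Let $A$ and $B$ report all their parents.

Now $\mathbf D$ is independent of $Z$, and both $A$ and $B$ are equivalent to $(Z,\mathbf D)$. Therefore $I(A:B)=H(\mathbf D)+\Lambda-O(1)$. Adding up the payload lengths gives

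$$H(\mathbf D)=(L+4)\Lambda+(\Lambda-\lambda)+\frac\Lambda Q+O(1)=\Lambda\Big(N+\frac1Q-\frac1{Q+f(g)}\Big)+O(1).$$

Letting $\lambda\to\infty$ and then $f(g)\to m$ shows that $\kappa\ge1+1/\theta$.

#### Upper bound on $\kappa$

Fix any model. For sets of sources, write
$$J(X:Y\mid W)=I(U_X:U_Y\mid U_W,\mathbf D),\qquad\tau(X)=\sum_{v\in X}H(U_v\mid\mathbf D)-H(U_X\mid\mathbf D).$$
Let $w$, $w'$ and $\hat{\mathcal M}$ denote the sets of all $w_j$, $w'_j$ and $\hat v$. Define
$$\delta_A=H(\mathbf D\mid U_o,\mathbf D^A),\qquad\delta_B=H(\mathbf D\mid U_{b_L},\mathbf D^B),$$
$$\delta=\delta_A+\delta_B,\qquad k=J(o:b_L)-\delta.$$
By data processing,

$$\begin{aligned}I(A:B)&\le I(U_o,\mathbf D^A:U_{b_L},\mathbf D^B)\\&=H(U_o,\mathbf D)-\delta_A+H(U_{b_L},\mathbf D)-\delta_B-H(U_o,U_{b_L},\mathbf D)\\&=H(\mathbf D)+k.\end{aligned}$$

It remains to prove that $H(\mathbf D)\ge\theta k$.

**Step 1: two approximate Markov structures.** Let $\mathcal H_\sigma$ be the undirected graph on the sources obtained by making each set $\{v\}\cup\pi_\sigma(v)$ a clique. We claim that

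$$W\text{ separates }X\text{ from }Y\text{ in }\mathcal H_\sigma\quad\Longrightarrow\quad J(X:Y\mid W)\le\delta_\sigma.\tag{6}$$

Take $\sigma=A$. Enlarge $X$ and $Y$, preserving separation, until $X,Y,W$ partition the sources. This cannot decrease $J$. By symmetry, assume $o\in Y\cup W$.

Given $\mathbf D^A$, the law of the latent variables factorizes over the cliques of $\mathcal H_A$. So $I(U_X:U_Y\mid U_W,\mathbf D^A)=0$, and
$$J(X:Y\mid W)\le I(U_X:U_Y,\mathbf D\mid U_W,\mathbf D^A)=I(U_X:\mathbf D\mid U_Y,U_W,\mathbf D^A)\le\delta_A.$$
For $\sigma=B$, use $b_L$ in place of $o$. Note that under the same hypothesis, (6) also gives $J(W:Y)\ge J(X:Y)-\delta_\sigma$.

Given all of $\mathbf D$, the law factorizes over the cliques of $\mathcal H_A\cup\mathcal H_B$. Separation in that union therefore gives $J(X:Y\mid W)=0$.

**Step 2: splitting the entropy of $\mathbf D$.** The latent variables are independent, so
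$$H(\mathbf D)\ge I(\mathbf D:(U_v)_v)\ge\tau(\text{all sources}).$$
For any ordered partition of the sources, the last quantity is the sum over parts $X$ of $\tau(X)+J(X:\text{earlier parts})$. Put $\mu=\tau(\mathcal M)+J(\mathcal M:o,r)$. Starting with $o$ and dropping nonnegative terms gives

$$\begin{aligned}H(\mathbf D)\ge{}&\sum_{j=1}^LJ(b_j:o)+J(w':o)+J(\hat{\mathcal M}:o)\\&+J(w:o)+\tau(w,s)+J(r:o)+\mu.\end{aligned}\tag{7}$$

**Step 3: sets that must carry the secret.** For $j=1,2$, the source $b_j$ separates $o$ from $b_L$ in $\mathcal H_A$. For $3\le j<L$ it does so in $\mathcal H_A\cup\mathcal H_B$. Hence $J(b_j:o)\ge k+\delta_B$ for $j=1,2$, and $J(b_j:o)\ge k+\delta$ for $3\le j\le L$. In particular,

$$\sum_jJ(b_j:o)\ge Lk+(L-2)\delta.\tag{8}$$

For $j\le3$, the set $\pi_B(b_j)$ separates $b_j$ from $o$ in $\mathcal H_B$. Therefore

$$J(w:o)\ge k,\qquad J(\hat{\mathcal M}:o)\ge k,\qquad J(p,r:o)\ge k.\tag{9}$$

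In $\mathcal H_A$, the set $w'$ separates $w$ from $o$, and $\mathcal M$ separates $\hat{\mathcal M}$ from $o$. Thus

$$J(w':o)\ge k-\delta,\qquad\mu\ge J(\mathcal M:o)\ge k-\delta.\tag{10}$$

**Step 4: the parity.** Write $w_{-j}=w\setminus\{w_j\}$. Applying (6) in $\mathcal H_B$ and then in $\mathcal H_A$,
$$J(w_j:o\mid s,w_{-j})\le J(w'_j:o\mid s,w_{-j})+J(w_j:o\mid w'_j,s,w_{-j})\le\delta.$$
Since $J(w_j:s,w_{-j})\le\tau(w,s)$, it follows that $J(w_j:o,s,w_{-j})\le\tau(w,s)+\delta$. This bounds each of the $Q$ terms in the chain rule for $J(w:o)$. By (9),

$$\tau(w,s)\ge k/Q-\delta.\tag{11}$$

**Step 5: extracting an almost entropic vector.** On $E=\mathcal X\cup\{o\}$, the function $S\mapsto H(U_S\mid U_r,\mathbf D)$ is an average of entropy vectors. Its tight part $h$ is therefore almost entropic. For $x\notin Y$, the definition of the tight part gives
$$h(x\mid Y)=J\big(x:E\setminus(Y\cup\{x\})\mid Y,r\big).$$

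Let $\rho$ be a rule $x\Leftarrow Y$, and put $Y'=E\setminus(Y\cup\{x\})$. The neighbours of $\rho$ in $\mathcal H_B$ are exactly $Y\cup\{r\}$. In $\mathcal H_A$, the pair $\{\rho,r\}$ separates $x$ from $E\setminus\{x\}$. Hence

$$h(x\mid Y)\le J(\rho:Y'\mid Y,r)+J(x:Y'\mid\rho,Y,r)\le\delta.\tag{12}$$

Let $v$ lie in the chain of a register $x$. In $\mathcal H_A$, the pair $\{o,r\}$ separates $x$ from the other registers. If $v\ne x$, the pair $\{v,r\}$ separates $x$ from $o$. So

$$h(x)=J(x:o\mid r)+J(x:\mathcal X\setminus\{x\}\mid o,r)\le J(v:o\mid r)+2\delta.\tag{13}$$

**Step 6: applying $f$.** Define $h_0\in\overline\Gamma_n$ by $h_0(S)=h(\{x_i:i\in S\})$. The three kinds of rule give, by (12),
$$h_0([n])\le h(p)+n\delta,\qquad h(y_j)\ge h_0(S_j)-n\delta,\qquad h(z_t)\ge h(p)-h_0(T_t)-\delta.$$
Since $-M\le m\le0$, the first of these implies

$$f(h_0)\ge m\,h_0([n])\ge m\,h(p)-nM\delta.\tag{14}$$

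By subadditivity, $\mu\ge\sum_{v\in\mathcal M}J(v:o,r)\ge\sum_{v\in\mathcal M}J(v:o\mid r)$. Using (13), (4), (14), the bound $\ell\le M$ and finally (5),

$$\begin{aligned}\mu&\ge\sum_i(d_i+1)h(x_i)+\sum_jh(y_j)+\sum_th(z_t)+(q+1)h(p)-2|\mathcal M|\delta\\&\ge f(h_0)+Q\,h(p)-(2|\mathcal M|+q+n\ell)\delta\\&\ge(Q+m)\big(h(p)-3\delta\big).\end{aligned}$$

Also, (9) gives $J(r:o)\ge k-J(p:o\mid r)\ge k-h(p)$. Combining these two bounds with (10),

$$J(r:o)+\mu\ge k-3\delta+\Big(1-\frac1{Q+m}\Big)\mu\ge\Big(2-\frac1{Q+m}\Big)k-4\delta.\tag{15}$$

**Step 7: summing.** Substituting (8)–(11) and (15) into (7) yields
$$H(\mathbf D)\ge\Big(L+5+\frac1Q-\frac1{Q+m}\Big)k+(L-8)\delta\ge\theta k,$$
because $L=N-5\ge8$. ∎

### Proof of Corollary 4.2

Let $a$ be an integer vector indexed by the nonempty subsets of $[n]$. We may assume $a\ge0$. Put $e=\max(2,\max_Sa(S))$. Consider variables $X_1,\dots,X_n$, $E_1,\dots,E_e$, $F_2,\dots,F_e$ and one variable $Z_S$ for each $S$. Form the triples
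$$(E_1,E_j,F_j)\qquad\text{and}\qquad\big(X_S,\,(E_1,\dots,E_{a(S)}),\,Z_S\big).$$

Let $\Delta$ be the sum of the following nonnegative linear forms:

- $\sum_jH(E_j)-H(E_1,\dots,E_e)$;
- the three pairwise mutual informations in each triple;
- the entropy of each member of each triple given the other two.

Put $f=\Delta-H(\text{all variables})$. Then $m(f)\ge-1$, with equality exactly when some nonzero almost entropic vector has $\Delta=0$. We show that this happens if and only if $a\in\overline\Gamma_n$.

Suppose $h\ne0$ is almost entropic and $\Delta(h)=0$. The members of each triple then have equal entropy. So all $E_j$ have a common entropy $\gamma$, and $h(X_S)=\gamma\,a(S)$. Since $h\ne0$ we have $\gamma>0$, and so $a\in\overline\Gamma_n$.

Conversely, suppose $a\in\overline\Gamma_n$. Let the $X_i$ consist of $t$ independent copies of variables whose entropy vector is within $\eta$ of $a$. Let the $E_j$ be further independent uniform $t$-bit strings, and let $F_j=E_1\oplus E_j$. Truncating or padding an almost lossless code for $X_S$ gives a function $\psi_S$ of $X_S$ with $t\,a(S)$ bits and $H(X_S\mid\psi_S)\le2\eta t+o(t)$. Set $Z_S=\psi_S\oplus(E_1,\dots,E_{a(S)})$.

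Then $\Delta=O(\eta)t+o(t)$, while the total entropy is at least $t$. Normalize the total entropy to 1, and let $t\to\infty$ and then $\eta\to0$. Any limit point has $\Delta=0$.

Now apply Theorem 4 to $f$, and put $c=1+\big(N+\frac1Q-\frac1{Q-1}\big)^{-1}$. By (3), $\kappa(\mathcal G_f)\le c$, with equality if and only if $a\in\overline\Gamma_n$. This is undecidable by [9]. ∎

### Proof of Corollary 4.3

Take $N=20$, and let $f\ge0$ be the Zhang–Yeung inequality [16]. It is valid, so $\kappa(\mathcal G_f)=1.05$. It is violated by a polymatroid $g$ on $[4]$, which we scale so that $g([4])=1$. We repeat the lower bound construction of Theorem 4 with polymatroids.

For $Y\subseteq\mathcal X$, let $S(Y)$ be the union of the sets $\{i\}$ with $x_i\in Y$ and the sets $S_j$ with $y_j\in Y$. Assign $Y$ the rank
$$\min\Big\{1,\ g(S(Y))+\sum_{z_t\in Y}(1-g(T_t))+\mathbb 1[p\in Y]\Big\}.$$
This is a truncated sum of polymatroids, and hence a polymatroid. In it, the body of every rule determines its head. We continue to write $g$ for it and its extensions. Besides forming copies and tuples, the construction needs two operations.

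- **Masking $v$.** Adjoin a mask $u$ and a ciphertext $d$. For sets $Y$ of existing elements, put $g(Y,u)=g(Y,d)=g(Y)+g(v)$ and $g(Y,u,d)=g(Y,v)+g(v)$. All marginal ranks remain nonnegative and nonincreasing, so this is a polymatroid. Each of $u$ and $d$ is independent of the existing elements, and any two of $u,d,v$ determine the third.
- **Splitting $Z$.** At this stage $Z$ determines every existing element. For $W\subseteq\{w_1,\dots,w_Q,s\}$, put $g(Y,W)=\min\{g(Z),\,g(Y)+|W|g(Z)/Q\}$. This is again a truncated sum, and any $Q$ of the new elements determine $Z$.

The result is a polymatroid on the vertices of $\mathcal G_f$. Its latent vertices are independent and each observed vertex is determined by its parents, so the local Markov conditions hold. The same count as before gives
$$\frac{I(A:B)}{H(\mathbf D)}=1+\Big(20+\frac1Q-\frac1{Q+f(g)}\Big)^{-1}>1.05.\qquad∎$$

### Proof of Corollary 4.4

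Take $N=20$, and let $f\ge0$ be Ingleton's inequality. It holds for the ranks of subspaces over any field, but fails for some entropy vector [17]. Hence $m(f)<0$ and $\kappa(\mathcal G_f)>1.05$.

In a linear model, the function $S\mapsto H(U_S\mid U_r,\mathbf D)$ of Step 5 is proportional to the rank function of subspaces $(V_x)_{x\in E}$. Every linear relation among these subspaces has its terms in the subspaces $V_x\cap\sum_{y\ne x}V_y$. The tight part is therefore proportional to the rank function of these intersections, and so $f(h_0)\ge0$.

Thus (14), and with it the entire upper bound, holds with $m$ replaced by 0. This gives $I(A:B)\le1.05\,H(\mathbf D)$ in every linear model. ∎
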